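# The size of minimal finite abstractions: a coding theorem for stable linear Gaussian systems at small output error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal logic controllers for stochastic systems can be synthesised on a finite abstraction and refined through an $(\epsilon,\delta)$-probabilistic simulation relation. We ask how many states such an abstraction needs when its transitions, the relation, the coupling and the interface are all free. We consider uniformly stable and uniformly observable linear systems of dimension $n\to\infty$, with full-rank Gaussian noise, $o(n)$ bounded inputs and root-mean-square output error. For every fixed $\epsilon$ below a dimension-free threshold and every $\delta\in(0,1)$, we determine the logarithm of the minimal number of states up to $o(n)$. It is the value of a log-determinant program and does not depend on $\delta$. Its leading term is $\sum_i\log(\sigma_i/\epsilon)$, where the $\sigma_i$ are the Hankel singular values. For identical first-order subsystems we obtain a closed formula on an explicit range of $\epsilon$. For slow subsystems this range is asymptotically sharp, and beyond it discarding subsystems is optimal to leading order.

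## 1 Introduction

Formal controller synthesis for physical systems rests on finite models, and the size of these models decides which systems can be treated. Grid-based models grow exponentially with the state dimension. Much effort has gone into better grids, couplings and reduced-order models, but without matching lower bounds one cannot tell how much is left to gain.

We work with general Markov decision processes (gMDPs) and the $(\epsilon,\delta)$-probabilistic simulation relations of Haesaert, Soudjani and Abate [9,10]. In [9] they show that such a relation suffices to refine controllers for co-safe temporal specifications. For linear Gaussian systems they build an abstraction by balanced truncation followed by gridding, and they leave problems of realistic size to future work.

The goal of this paper is to find the size of the *smallest* abstraction that their relation admits. Our main contribution is its exact exponential growth rate. The result holds for uniformly stable and observable systems with full-rank noise and few bounded inputs, at any fixed and sufficiently small output error (Theorem 3).

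As an example, take $n$ subsystems with pole $a$, unit noise variance and stationary variance $\sigma^2=1/(1-a^2)$. At root-mean-square error $\epsilon$, the smallest abstraction has
$$
\Big(1+\sigma^2\,\frac{\sigma^2-\epsilon^2}{\epsilon^2}\Big)^{n/2}e^{o(n)}
$$
states. This holds for all $\epsilon\le\sigma$ if $|a|\le1/2$, and for all $\epsilon\le\sigma/5$ if $|a|\le0.999$ (Theorem 4).

**Related Work.** Gridding procedures [5,9] and optimised couplings [12] give upper bounds on abstraction size. The accuracy attainable with uncertain MDP abstractions is studied in [7]. Factored abstractions [14] address the cost of representing a model, which is a different measure from its number of states. Rate-distortion lower bounds for abstractions of deterministic systems appear in [4]. We know of no earlier exact growth rate for $(\epsilon,\delta)$-simulation.

The closest work mathematically is in network information theory, because an abstraction repeatedly requantises a sum that it only knows approximately. Cuff, Su and El Gamal [3] give inner and outer bounds for computing a Gaussian sum over a cascade. Yang, Grover and Kar [18] show that quantisation errors accumulate along a tree. Their bounds have a gap that vanishes as the distortion tends to zero, and we use their accumulation idea. A related logarithmic memory bound for streaming sums is proved in [2].

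Our new step is an entropy inequality, Lemma 2, which leaves no gap at positive distortion. It is in the spirit of the transport arguments of [15]. We also use rejection sampling [11], elimination of randomness [1], a change of measure for strong converses [17], and perturbation by weak side observations [13].

Section 2 states the problem. Section 3 constructs small abstractions, and Section 4 gives the matching lower bound. Section 5 treats identical subsystems. All proofs are in the appendix.

## 2 Problem statement: minimal abstractions

### 2.1 Preliminaries and notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\xi\|_2=(\mathbb E|\xi|^2)^{1/2}$. Symmetric matrices are ordered by positive semidefiniteness. Logarithms are natural. Relative entropy is $\mathrm{KL}$, mutual information is $\mathsf I$, and $\operatorname{mmse}(X\mid Z)=\|X-\mathbb E[X\mid Z]\|_2^2$. We use three known facts.

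- **F1** (Talagrand [16]). Any law $\mu$ has a coupling $(\xi,\xi')$ with $\mathcal N(b,\Gamma)$ such that $\|\Gamma^{-1/2}(\xi-\xi')\|_2^2\le2\,\mathrm{KL}(\mu\,\|\,\mathcal N(b,\Gamma))$. The difference of the means obeys the same bound. The coupling can be chosen measurably in parameters.
- **F2** (Gebelein [6]). If $\xi,\xi'$ are jointly Gaussian with largest canonical correlation $r$, then $\operatorname{Var}\mathbb E[f(\xi')\mid\xi]\le r^2\operatorname{Var}f(\xi')$.
- **F3** (Guo, Shamai and Verdú [8]). Let $X$ be square integrable and $V_s=\sqrt sX+g$, with $g$ standard Gaussian and independent of $(X,Z)$. Then $\mathsf I(X;V_s\mid Z)=\frac12\int_0^s\operatorname{mmse}(X\mid Z,V_r)\,dr$, and the integrand is non-increasing.

### 2.2 General Markov decision processes and simulation relations

A gMDP $\mathbf M=(\mathbb X,\pi,\mathbb T,\mathbb U,h,\mathbb Y)$ has Polish state and input spaces $\mathbb X,\mathbb U$, an initial law $\pi$, a Borel kernel $\mathbb T(\cdot\mid x,u)$, and an output map $h$ into a metric space $(\mathbb Y,\mathbf d)$.

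**Definition 1** ([9,10]). We write $\mathbf M_1\preceq_\epsilon^\delta\mathbf M_2$ if there are a Borel relation $\mathcal R\subseteq\mathbb X_1\times\mathbb X_2$, a Borel interface $\mathcal U_v(u_1,x_1,x_2)$ with values in the laws on $\mathbb U_2$, and a Borel kernel $\mathbb W$ with the following properties.

1. $\mathbf d(h_1(x_1),h_2(x_2))\le\epsilon$ on $\mathcal R$.
2. For all $(x_1,x_2)\in\mathcal R$ and $u_1\in\mathbb U_1$, the law $\mathbb W(\cdot\mid u_1,x_1,x_2)$ couples $\mathbb T_1(\cdot\mid x_1,u_1)$ with $\mathbb T_2(\cdot\mid x_2,\mathcal U_v(u_1,x_1,x_2))$ and gives $\mathcal R$ mass at least $1-\delta$.
3. Some coupling of $\pi_1$ and $\pi_2$ gives $\mathcal R$ mass at least $1-\delta$.

### 2.3 Large linear Gaussian systems

The concrete model $\mathbf M_2$ is
$$
x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad y_t=Cx_t,
$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb U\subseteq\mathbb R^m$ and independent $w_t\sim\mathcal N(0,I)$. Any invertible noise covariance takes this form after a change of coordinates. The output metric is $\mathbf d(y,y')=|y-y'|/\sqrt n$. The Gramians are
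$$
W_c=\sum_{k\ge0}A^k(A^k)^T,\qquad W_o=\sum_{k\ge0}(A^k)^TC^TCA^k,
$$
and $x_0\sim\mathcal N(0,W_c)$. The Hankel singular values $\sigma_1,\dots,\sigma_n$ from noise to output are the square roots of the eigenvalues of $W_cW_o$.

**Assumption 1.** We are given a sequence of such systems with $n\to\infty$ and $m=o(n)$. There are constants $K\ge1$ and $\rho\in(0,1)$ such that $\|A^k\|\le K\rho^k$ for all $k\ge0$, $\|C\|\le K$, and $|Bu|\le K\sqrt n$ for all $u\in\mathbb U$.

The state coordinates may be coupled arbitrarily. We write $c$ for positive constants that depend only on $K,\rho,\epsilon,\delta$, and $c_\gamma$ when they also depend on a parameter $\gamma$.

### 2.4 Problem statement

**Problem 1.** Let $N(\epsilon,\delta)$ be the least number of states of a gMDP $\mathbf M_1$ with $\mathbf M_1\preceq^\delta_\epsilon\mathbf M_2$. For fixed $\epsilon>0$ and $\delta\in(0,1)$, determine $\log N(\epsilon,\delta)$ up to $o(n)$.

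## 3 Constructing small abstractions

For a symmetric matrix $D$ with $0<D\le I$, define
$$
S=S(D)=I+\sum_{j\ge1}A^j(I-D)(A^j)^T,\qquad F(D)=\tfrac12\log\frac{\det S}{\det D}.
$$
Then $I\le S\le W_c$ and
$$
S=A(S-D)A^T+I. \tag{1}
$$
The matrix $D$ is the covariance of the error made in one quantisation step, and $S$ is the covariance of the vector being quantised. Uncorrelated errors of covariance $D$ produce a mean squared output error $\operatorname{tr}(W_oD)$. This leads to the program
$$
\Phi(\epsilon)=\inf\{F(D):\ 0<D\le I,\ \operatorname{tr}(W_oD)\le n\epsilon^2\}. \tag{2}
$$

The response to the inputs can be tracked at negligible cost.

**Lemma 1.** *Under Assumption 1, for every $\gamma>0$ there are a finite set $\mathbb B$ with $\log|\mathbb B|\le c_\gamma m$, an element $\beta_0\in\mathbb B$, a Borel update $(\beta,u)\mapsto\beta^+$ and a map $\chi:\mathbb B\to\mathbb R^n$ such that $\chi(\beta_0)=0$ and*
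$$|\chi(\beta^+)-A\chi(\beta)-Bu|\le\gamma\sqrt n\quad\text{for all }\beta,u.$$

**Theorem 1.** *Under Assumption 1, for every $\epsilon>0$ and $\delta\in(0,1)$,*
$$\log N(\epsilon,\delta)\le\Phi(\epsilon)+o(n).$$
*The bound is achieved with input set $\mathbb U$ and the identity interface, so that also $\mathbf M_2\preceq_\epsilon^\delta\mathbf M_1$.*

As in [9], the abstraction is driven by the same noise as the concrete model. The grid is replaced by a vector quantiser, drawn at each step from a short fixed list. Since the relation holds in both directions, both the lower and the upper probability bounds of [9] apply to this abstraction.

## 4 Lower-bounding the size of an abstraction

### 4.1 An entropy inequality for repeated quantisation

An abstraction influences the law of the vector that it must quantise next. By placing its states in a non-Gaussian pattern, it can lower the entropy of that vector and hope to save states. We show that, under an explicit condition, maintaining such a pattern costs at least as much as it saves.

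Let $0<D\le I$ and suppose that $\Sigma:=I-ADA^T>0$. For $k\ge1$ put $S_k=I+\sum_{j=1}^{k-1}A^j(I-D)(A^j)^T$ and
$$
r_k=\|S_k^{-1/2}A^kD^{1/2}\|,\qquad s_k=\|\Sigma^{-1/2}A^kD^{1/2}\|,
$$
$$
p_k=\|D^{1/2}(A^k)^T(S_k^{-1}-S^{-1})A^kD^{1/2}\|.
$$
Note that $p_k\le r_k^2$. Define
$$
\theta(D)=\sum_{k\ge1}p_k+4r_1s_1^2+2\Big(\sum_{k\ge2}r_k^2s_k^2\Big)^{1/2},\qquad
\Lambda(D)=D^{-1}+\sum_{k\ge1}(A^k)^TS^{-1}A^k .
$$
The gradient of $F$ at $D$ is $-\frac12\Lambda(D)$.

**Lemma 2.** *Let $\|A^k\|\le K\rho^k$, and let $D$ be as above with $\theta(D)\le1$. Let $Z,Y$ be random variables and let $\hat x$ be a square-integrable function of $Z$. Suppose that $Y$ has the law of $A\hat x+w$, with $w\sim\mathcal N(0,I)$ independent of $\hat x$. Put $q=Y-\hat x$, $\bar q=\mathbb E[q\mid Z]$ and $\bar D=\mathbb E\,qq^T$. Then*
$$
\mathsf I(Z;Y)\ge F(D)-\tfrac12\operatorname{tr}\big(\Lambda(D)(\bar D-D)\big)-c\,(\sqrt n+\|\hat x\|_2)\|\bar q\|_2,
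$$
*where $c$ depends only on $K$ and $\rho$.*

Thus the tangent to the Gaussian formula at $D$ bounds the information rate of every stationary unbiased quantiser, Gaussian or not.

### 4.2 The exact growth rate

**Definition 2.** A matrix $D$ is *certified with multiplier* $\lambda>0$ if $0<D\le I$, $ADA^T<I$, $\theta(D)\le1$ and $\Lambda(D)=\lambda W_o$.

**Theorem 2.** *Let Assumption 1 hold. For each $n$ let $D$ be certified, with multipliers $\lambda$ bounded in $n$. Then for every $\epsilon>0$ and $\delta\in(0,1)$,*
$$
\log N(\epsilon,\delta)\ge F(D)-\tfrac\lambda2\big(n\epsilon^2-\operatorname{tr}(W_oD)\big)-o(n).
$$

The bound covers every abstraction allowed by Definition 1, including those with state-dependent couplings and nonlinear randomised interfaces. Together with Theorem 1 it gives the main result.

**Theorem 3.** *Let Assumption 1 hold and let $W_o\ge I/K$. There are $\epsilon_0,c_0>0$, depending only on $K$ and $\rho$, such that for every $\epsilon\in(0,\epsilon_0]$ and every $\delta\in(0,1)$,*
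$$
\log N(\epsilon,\delta)=\Phi(\epsilon)+o(n).
$$
*Moreover,*
$$
\sum_{i=1}^n\log\frac{\sigma_i}{\epsilon}-c_0n\epsilon^2\ \le\ \Phi(\epsilon)\ \le\ \sum_{i=1}^n\log\frac{\sigma_i}{\epsilon}.
$$

In this regime the minimal size is that of a grid with about $\sigma_i/\epsilon$ cells along the $i$th balanced coordinate. Raising $\delta$ does not change the growth rate, and neither does optimising the coupling or the interface.

## 5 Identical subsystems and toy example

Let $A=aI$ with $|a|<1$ and $C=I$, with any inputs allowed by Assumption 1. Write
$$
\sigma^2=\frac1{1-a^2},\qquad d=\frac{\epsilon^2}{\sigma^2},\qquad \ell=\log\frac1{1-|a|},\qquad d_a=\frac1{1+(2+\sqrt\ell)^2},
$$
$$
R_a(d)=\tfrac12\log\Big(1+\sigma^2\,\frac{1-d}{d}\Big).
$$
Let $\underline R$ and $\overline R$ be the lower and upper limits of $\frac1n\log N(\epsilon,\delta)$ as $n\to\infty$.

**Theorem 4.** *Let $0<d\le1$ and $\delta\in(0,1)$.*

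1. *If $|a|\le1/2$ or $d\le d_a$, then $\underline R=\overline R=R_a(d)$.*
2. *As $|a|\to1$, the threshold $d_a\sim1/\ell$ is sharp. For fixed $\eta>0$, $d=(1+\eta)/\ell$ and $|a|$ close enough to $1$, we have $\overline R<R_a(d)$.*
3. *For fixed $d<1$ and $|a|\to1$, both $\underline R$ and $\overline R$ equal $(1-d+o(1))\,\ell/2$.*

The upper bounds in parts 2 and 3 take $D=1$ on some of the coordinates. This amounts to discarding those subsystems and quantising the others finely. In the regime of part 3, order reduction followed by quantisation, which is the architecture of [9], is therefore optimal to leading order.

**Toy example.** Consider $n$ subsystems $x^i_{t+1}=0.8\,x^i_t+u_t+w^i_{t+1}$ with a common input $|u_t|\le1$, and let $\epsilon=\sigma/10$. Then $d=0.01<d_a$, and the smallest abstraction has $(\sqrt{276}+o(1))^n$ states, about $16.6$ per subsystem.

The classical rate-distortion bound for the stationary law gives only $10$ per subsystem. A uniform grid with a worst-case error analysis needs cells of width $0.4\,\epsilon$, hence $150$ cells per subsystem just to cover $[-3\sigma,3\sigma]$.

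## 6 Conclusions and future work

We have determined the growth rate of minimal $(\epsilon,\delta)$-abstractions at small output error, for uniformly stable and observable linear systems with full-rank Gaussian noise and few bounded inputs. The result is asymptotic in the dimension, and the optimal quantisers come from a probabilistic argument.

We have not determined the exact rate for all $\epsilon$ when $|a|>1/2$. Degenerate noise and a number of inputs proportional to $n$ also remain open.

## References

1. R. Ahlswede. Elimination of correlation in random codes for arbitrarily varying channels. *Z. Wahrsch. Verw. Gebiete* 44, 1978.
2. M. Braverman, S. Garg, D. P. Woodruff. The coin problem with applications to data streams. *FOCS*, 2020.
3. P. Cuff, H.-I. Su, A. El Gamal. Cascade multiterminal source coding. *ISIT*, 2009.
4. G. Delimpaltadakis, G. Gleizer. An information theory of finite abstractions and their fundamental scalability limits. arXiv preprint, 2025.
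5. S. Esmaeil Zadeh Soudjani, A. Abate. Adaptive and sequential gridding procedures for the abstraction and verification of stochastic processes. *SIAM J. Appl. Dyn. Syst.* 12(2), 2013.
6. H. Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *ZAMM* 21, 1941.
7. I. Gracia, M. Lahijanian. On the optimality of uncertain MDP abstractions. arXiv:2604.13377, 2026.
8. D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51(4), 2005.
9. S. Haesaert, S. Soudjani, A. Abate. Temporal logic control of general Markov decision processes by approximate policy refinement. arXiv:1712.07622, 2017.
10. S. Haesaert, S. Esmaeil Zadeh Soudjani, A. Abate. Verification of general Markov decision processes by approximate similarity relations and policy refinement. *SIAM J. Control Optim.* 55(4), 2017.
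11. P. Harsha, R. Jain, D. McAllester, J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Inf. Theory* 56(1), 2010.
12. B. C. van Huijgevoort, S. Haesaert. Similarity quantification for linear stochastic systems: a coupling compensator approach. *Automatica* 144, 2022.
13. A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19(4), 2008.
14. M. Nazeri, F. B. Mathiesen, S. Soudjani, A. Abate. Data-driven factored abstractions of stochastic systems. arXiv:2611.24663, 2026.
15. Y. Polyanskiy, Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Trans. Inf. Theory* 62(7), 2016.
16. M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6, 1996.
17. H. Tyagi, S. Watanabe. Strong converse using change of measure arguments. *IEEE Trans. Inf. Theory* 66(2), 2020.
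18. Y. Yang, P. Grover, S. Kar. Rate distortion for lossy in-network linear function computation and consensus: distortion accumulation and sequential reverse water-filling. *IEEE Trans. Inf. Theory* 63(8), 2017.

## A Proofs

### Proof of Lemma 1

Take a $\gamma\sqrt n/2$-net, containing $0$, of the ball of radius $K\sqrt n$ in the range of $B$. It can be chosen with at most $(1+4K/\gamma)^m$ points. Choose $L\ge1$ with $K^2\rho^L\le\gamma/2$.

Let $\beta=(b_0,\dots,b_{L-1})$ range over tuples of net points, let $\beta_0$ be the zero tuple, and put $\chi(\beta)=\sum_kA^kb_k$. The update shifts the tuple and inserts a net point $b$ nearest to $Bu$. Then
$$\chi(\beta^+)-A\chi(\beta)-Bu=(b-Bu)-A^Lb_{L-1},$$
which has norm at most $\gamma\sqrt n$. ∎

### Proof of Theorem 1

Fix $\gamma\in(0,1/4)$ and take $D_0$ feasible in (2) with $F(D_0)\le\Phi(\epsilon)+1$. Put $D=(1-2\gamma)D_0+\gamma'I$, where $\gamma'\in(0,\gamma]$ is independent of $n$ and satisfies $\gamma'\operatorname{tr}W_o\le\gamma n\epsilon^2$. Since $D\ge(1-2\gamma)D_0$ and $S(D)\le(1+c\gamma)S(D_0)$, we have
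$$
\gamma'I\le D\le(1-\gamma)I,\qquad \operatorname{tr}(W_oD)\le(1-\gamma)n\epsilon^2,\qquad F(D)\le\Phi(\epsilon)+1+c\gamma n. \tag{3}
$$

*Step 1: a Gaussian reference chain.* Let $\hat S=S-D$, so that $\gamma I\le\hat S\le cI$, and let $G=\hat SS^{-1}$. Define a Markov chain on pairs $\zeta=(\hat x,e)$ by
$$
Y=A\hat x+w,\qquad \hat x'=GY+g,\qquad e'=Ae+Y-\hat x',
$$
with independent $w\sim\mathcal N(0,I)$ and $g\sim\mathcal N(0,\hat S-\hat SS^{-1}\hat S)$.

Suppose that $\hat x\sim\mathcal N(0,\hat S)$. Then $Y\sim\mathcal N(0,S)$ by (1), and $\hat x'$ and $Y-\hat x'$ are independent with covariances $\hat S$ and $D$. Hence the chain has a stationary law under which $\hat x$ and $e$ are independent centred Gaussians with covariances $\hat S$ and $\sum_kA^kD(A^k)^T$. Under this law $\hat x+e\sim\mathcal N(0,W_c)$ and $\mathbb E|Ce|^2=\operatorname{tr}(W_oD)$.

The system matrix $\mathbf A$ of the chain is block triangular with diagonal blocks $GA$ and $A$. Also
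$$\hat S-(GA)\hat S(GA)^T\ge GG^T\ge I/c_\gamma .$$
Therefore $\|\mathbf A^k\|\le c_\gamma\rho_1^k$ for some $\rho_1\in(0,1)$ independent of $n$.

By Bayes' rule, the law of $\hat x'$ given $Y=y$ has density $e^{\iota(y,\cdot)}$ with respect to $\mathcal N(0,\hat S)$, where
$$
\iota(y,z)=F(D)+\tfrac12y^TS^{-1}y-\tfrac12(y-z)^TD^{-1}(y-z).
$$
The stationary mean of $\iota(Y,\hat x')$ is $F(D)$.

*Step 2: an almost invariant set.* Let $Q_1,Q_2,Q_3$ be the functions $|\zeta|^2$, $|Ce|^2$ and $\mathbb E[\iota(Y,\hat x')\mid\zeta]$, each minus its stationary mean. Let $\mathbf P$ be the transition operator of the chain. Each $\mathbf P^kQ_j$ is a quadratic form of norm at most $c_\gamma\rho_1^{2k}$, minus its stationary mean. Define
$$
V(\zeta)=\sum_{j=1}^3\sum_{k\ge0}\rho_1^{-k}|\mathbf P^kQ_j(\zeta)|,\qquad v_0=\gamma\min(1,\epsilon^2)\,n,
$$
$$
\mathcal V=\{V\le v_0\},\qquad\mathcal V'=\{V\le\tfrac{1+\rho_1}2v_0\}.
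$$
On $\mathcal V$ we have $|\zeta|^2\le cn$, $|Ce|^2\le n\epsilon^2$ and $\mathbb E[\iota\mid\zeta]\le F(D)+\gamma n$.

A quadratic form with matrix $M$, evaluated at a Gaussian vector of dimension $O(n)$ with mean $b$ and bounded covariance, has variance $O(\|M\|^2(n+|b|^2))$. So for $\zeta\in\mathcal V$,
$$\|\mathbf P^kQ_j(\zeta')-\mathbf P^{k+1}Q_j(\zeta)\|_2\le c_\gamma\rho_1^{2k}\sqrt n .$$
Summing gives $V(\zeta')\le\rho_1V(\zeta)+\xi$, where $\xi\ge0$ and $\mathbb E\xi\le c_\gamma\sqrt n$. Likewise $\operatorname{Var}(\iota\mid\zeta)\le c_\gamma n$. Put $F_1=F(D)+2\gamma n$, which is positive. By the Markov and Chebyshev inequalities,
$$
\mathbb P\big(\zeta'\in\mathcal V',\ \iota(Y,\hat x')\le F_1\mid\zeta\big)=1-o(1)\quad\text{uniformly on }\mathcal V. \tag{4}
$$
The same variance bound shows that $\mathcal V'$ has stationary probability $1-o(1)$.

Finally, $|V(\zeta)-V(\tilde\zeta)|\le c_\gamma|\zeta-\tilde\zeta|(|\zeta|+|\tilde\zeta|)$. Hence there is $\gamma_1>0$, independent of $n$, such that every point within $(K+3)\gamma_1\sqrt n$ of $\mathcal V'$ lies in $\mathcal V$.

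*Step 3: quantisers.* Let $L=\lceil ne^{F_1}\rceil$. Draw independent codewords $z_1,\dots,z_L\sim\mathcal N(0,\hat S)$ and independent uniform variables $\alpha_1,\dots,\alpha_L\in[0,1]$. Let $\Pi(y)$ be the first $z_i$ with $\alpha_i\le e^{\iota(y,z_i)-F_1}\le1$, or $z_1$ if there is none.

Each trial succeeds with probability at most $e^{-F_1}$. So the law of $\Pi(y)$ dominates
$$
\sum_{i<L}(1-e^{-F_1})^ie^{-F_1}\,\mathbf 1_{\{\iota\le F_1\}}e^{\iota}\,\mathcal N(0,\hat S)\ \ge\ (1-e^{-n})\,\mathbf 1_{\{\iota\le F_1\}}e^{\iota}\,\mathcal N(0,\hat S).
$$
By (4), uniformly for $\zeta\in\mathcal V$, the pair $\zeta^\Pi=(\Pi(Y),\,Ae+Y-\Pi(Y))$ lies in $\mathcal V'$ with probability $1-o(1)$ over $w$ and $\Pi$.

Let $\mathbb G$ be a $\gamma_1\sqrt n$-net of the projection of $\mathcal V$ on its first component, and let $[\cdot]$ be a nearest-point map onto $\mathbb G$. For each $\hat x\in\mathbb G$, take a $\gamma_1\sqrt n$-net of $\{e:(\hat x,e)\in\mathcal V\}$ inside that set. The nets can be chosen with at most $e^{c_\gamma n}$ pairs in total.

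Draw $n^2$ independent copies of $\Pi$. By Hoeffding's inequality and a union bound, for large $n$ there are realisations $\Pi_1,\dots,\Pi_{n^2}$ such that, with $J$ uniform on $\{1,\dots,n^2\}$,
$$
\mathbb P_{w,J}(\zeta^{\Pi_J}\in\mathcal V')\ge1-\delta/2\quad\text{for every net pair }\zeta. \tag{5}
$$

*Step 4: the abstraction.* Apply Lemma 1 with parameter $\gamma_1$. An abstract state is a pair $(\hat x,\beta)$, where $\beta\in\mathbb B$ and $\hat x=[z]$ for a codeword $z$ of some $\Pi_j$. Under input $u$ it moves to
$$\big([\Pi_J(A\hat x+w)],\ \beta^+\big),$$
with fresh $w$ and $J$. Its output is $C(\hat x+\chi(\beta))$.

Relate $(\hat x,\beta)$ to $x$ if $(\hat x,e)\in\mathcal V$ for $e=x-\hat x-\chi(\beta)$. Couple the two models by using the same $u$ and $w$. Condition 1 of Definition 1 holds because $|Ce|^2\le n\epsilon^2$ on $\mathcal V$.

For condition 2, the next error is
$$
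e'=Ae+Y-[\Pi_J(Y)]+\big(A\chi(\beta)+Bu-\chi(\beta^+)\big).
$$
Let $\zeta=(\hat x,\tilde e)$ be a net pair with $|e-\tilde e|\le\gamma_1\sqrt n$. On the event in (5), the next pair is within $(K+3)\gamma_1\sqrt n$ of $\zeta^{\Pi_J}\in\mathcal V'$, so it lies in $\mathcal V$. This argument applies to every $\hat x\in\mathbb G$.

For condition 3, draw $(\hat x,e)$ from the stationary law and replace it by $([\hat x],\,e+\hat x-[\hat x])$. This pair lies in $\mathcal V$ with probability $1-o(1)$. Make one coupled step with the input term omitted and $\beta=\beta_0$. The concrete state then has law $\mathcal N(0,W_c)$, and we take the law of the abstract state as $\pi_1$. For large $n$ the two are related with probability at least $1-\delta$.

There are at most $n^2L|\mathbb B|$ states. By (3), $\log N\le\Phi(\epsilon)+c\gamma n+o(n)$. Let $\gamma\to0$. ∎

### Proof of Lemma 2

We may assume that $\mathsf I(Z;Y)<\infty$. Put $\nu=\mathcal N(0,S)$ and
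$$
\Delta_Y=\mathrm{KL}(\operatorname{law}Y\,\|\,\nu),\qquad
\Delta_q=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(Y\mid Z)\,\|\,\mathcal N(\hat x,D)\big).
$$
Both are finite, and expanding the Gaussian densities gives
$$
\mathsf I(Z;Y)=F(D)+\tfrac12\mathbb E\big[Y^TS^{-1}Y-q^TD^{-1}q\big]+\Delta_q-\Delta_Y. \tag{6}
$$
Write $\mathcal E=(\sqrt n+\|\hat x\|_2)\|\bar q\|_2$.

*Step 1: second moments.* Let $\bar S=\mathbb E\,YY^T$ and $\Xi=\mathbb E[\hat x\bar q^T+\bar q\hat x^T]$. The trace norm of $\Xi$ is at most $2\mathcal E$. The two descriptions of $Y$ give $\bar S=A(\bar S-\bar D-\Xi)A^T+I$. Subtracting (1) and iterating,
$$
\bar S-S=-\sum_{k\ge1}A^k(\bar D-D+\Xi)(A^k)^T.
$$
So the expectation in (6) equals $-\operatorname{tr}(\Lambda(D)(\bar D-D))$ up to $c\mathcal E$. It remains to prove
$$
\Delta_Y\le\Delta_q+c\mathcal E. \tag{7}
$$

*Step 2: telescoping.* Let $\tilde Y=\hat x+D^{1/2}g$, with $g$ standard Gaussian and independent of $Z$. By F1, couple $Y$ and $\tilde Y$ given $Z$ so that $v=\tilde Y-Y$ satisfies
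$$
\|D^{-1/2}v\|_2^2\le2\Delta_q,\qquad\mathbb E[v\mid Z]=-\bar q. \tag{8}
$$
Let $P$ be the kernel $y\mapsto\mathcal N(Ay,\Sigma)$. By (1) it preserves $\nu$. Run this chain from $Y_0=\tilde Y$, and let $\mu_k$ be the law of $Y_k$.

Given $Z$, the vector $Y_k$ has law $\mathcal N(A^k\hat x,S_k)$ for $k\ge1$. As $S_1=I$, the hypothesis says that $\mu_1$ is the law of $Y$. For $k\ge1$ set
$$
\varphi_k=\log\frac{d\mu_k}{d\nu},\qquad\psi_k=P^k\varphi_k,\qquad\Delta_k=\mathrm{KL}(\mu_k\|\nu).
$$
Then $\Delta_1=\Delta_Y$, and $\Delta_k\to0$ by convexity of relative entropy. Moreover $\mathbb E\psi_k(\tilde Y)=\Delta_k$, while
$$\mathbb E\psi_k(Y)=\int\varphi_k\,d\mu_{k+1}=\Delta_{k+1}-\mathrm{KL}(\mu_{k+1}\|\mu_k).$$
Hence
$$
\Delta_k-\Delta_{k+1}\le\mathbb E[\psi_k(\tilde Y)-\psi_k(Y)]. \tag{9}
$$

*Step 3: one term of the sum.* The law $\mu_k$ is a mixture of Gaussians of covariance $S_k$. So $\varphi_k$ is smooth, grows at most quadratically, and satisfies $\nabla^2\varphi_k\ge S^{-1}-S_k^{-1}$. These properties also give linear growth of its gradient, which justifies differentiating under expectations. It follows that
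$$
\psi_k(\tilde Y)-\psi_k(Y)\le\nabla\psi_k(\tilde Y)\cdot v+\tfrac12p_k|D^{-1/2}v|^2,
$$
$$
\nabla\psi_k(\tilde Y)=(A^k)^T\,\mathbb E[\nabla\varphi_k(Y_k)\mid Z,g].
$$
Let $j_k=\|\Sigma^{1/2}\nabla\varphi_k(Y_k)\|_2$. Given $Z$, the largest canonical correlation of $g$ and $Y_k$ is $r_k$. Applying F2 to each coordinate,
$$
\big\|D^{1/2}\big(\nabla\psi_k(\tilde Y)-\mathbb E[\nabla\psi_k(\tilde Y)\mid Z]\big)\big\|_2\le r_ks_kj_k .
$$
The Fisher information of $\mu_k$ is at most $\operatorname{tr}S_k^{-1}\le n$. Therefore
$$\|\nabla\psi_k(\tilde Y)\|_2\le K\rho^k(\sqrt n+\|Y_k\|_2)\le c\rho^k(\sqrt n+\|\hat x\|_2).$$
Split $\nabla\psi_k(\tilde Y)$ into its conditional mean given $Z$ and the remainder. Then (8) and (9) give
$$
\Delta_k-\Delta_{k+1}\le p_k\Delta_q+r_ks_kj_k\sqrt{2\Delta_q}+c\rho^k\mathcal E. \tag{10}
$$

*Step 4: bounding $j_k$.* Consider any square-integrable pair $(U,\tilde v)$, and let $U'$ have conditional law $\mathcal N(A(U+\tilde v),\Sigma)$. Let $\mu$ and $\mu'$ be the laws of $U$ and $U'$, and assume $\mathrm{KL}(\mu\|\nu)<\infty$. Put $\varphi'=\log(d\mu'/d\nu)$ and $\omega=\|\Sigma^{-1/2}A\tilde v\|_2$. We claim that
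$$
\|\Sigma^{1/2}\nabla\varphi'(U')\|_2\le\omega+\big(\omega^2+2\,\mathrm{KL}(\mu\|\nu)-2\,\mathrm{KL}(\mu'\|\nu)\big)^{1/2}. \tag{11}
$$
Under $\nu\otimes P$, the first coordinate given the second is Gaussian with precision matrix $S^{-1}+A^T\Sigma^{-1}A$. Let $b(U')$ be $\mathbb E[U\mid U']$ minus the mean of this Gaussian. Differentiating the two Gaussian convolutions $\mu'$ and $\nu=\nu P$ gives
$$
\Sigma^{1/2}\nabla\varphi'(U')=\Sigma^{-1/2}A\big(b(U')+\mathbb E[\tilde v\mid U']\big).
$$
Now apply the chain rule in both orders, using F1 on the left and convexity on the right:
$$
\mathrm{KL}(\mu'\|\nu)+\tfrac12\|\Sigma^{-1/2}Ab(U')\|_2^2\le\mathrm{KL}\big(\operatorname{law}(U,U')\,\|\,\nu\otimes P\big)\le\mathrm{KL}(\mu\|\nu)+\tfrac12\omega^2 .
$$
These two displays prove (11).

For $k\ge2$, take $U=Y_{k-1}$ and $\tilde v=0$. Then $j_k^2\le2(\Delta_{k-1}-\Delta_k)$, so $\sum_{k\ge2}j_k^2\le2\Delta_Y$.

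For $k=1$, take $(U,\tilde v)=(Y,v)$. Then $\mu=\mu'=\mu_1$, so $j_1\le2s_1\sqrt{2\Delta_q}$ by (8).

*Step 5: summation.* Let $\vartheta=(\sum_{k\ge2}r_k^2s_k^2)^{1/2}$, which is at most $1/2$. Sum (10) over $k$ and apply the Cauchy–Schwarz inequality:
$$
\Delta_Y\le\Big(\sum_kp_k+4r_1s_1^2\Big)\Delta_q+2\vartheta\sqrt{\Delta_Y\Delta_q}+c\mathcal E
\le(1-\vartheta)\Delta_q+\vartheta\Delta_Y+c\mathcal E.
$$
The last step uses $\theta(D)\le1$ and $2\sqrt{\Delta_Y\Delta_q}\le\Delta_Y+\Delta_q$. This proves (7). ∎

### Proof of Theorem 2

Let $\mathbf M_1\preceq^\delta_\epsilon\mathbf M_2$ have $N$ states. Fix an abstract input $u_1$ and $\gamma\in(0,1/2)$, and put $\kappa=-\log(1-\delta)$. We construct a pair $(Z,Y)$ to which Lemma 2 applies.

*Step 1: a process that stays in the relation.* From $(z,x)\in\mathcal R$, draw $u$ from the interface and an independent $w\sim\mathcal N(0,I)$. Set $x'=Ax+Bu+w$, and draw $z'$ from the conditional law of $\mathbb W$ given $x'$. Condition this whole step on $(z',x')\in\mathcal R$, and condition the initial coupling in the same way.

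The resulting chain $(z_t,x_t)$ never leaves $\mathcal R$. Given the past, the laws of $w_{t+1}$ and $z_{t+1}$ are dominated by $e^\kappa\mathcal N(0,I)$ and $e^\kappa\mathbb T_1(\cdot\mid z_t,u_1)$ respectively.

By F1 we can adjoin at each step a vector $w^\circ_{t+1}\sim\mathcal N(0,I)$, independent of the past, with $\|w_{t+1}-w_{t+1}^\circ\|_2^2\le2\kappa$. Define $X_0=x_0$ and $X_{t+1}=AX_t+w^\circ_{t+1}$. Then $\|X_t\|_2^2\le cn$.

Run the update of Lemma 1 on the applied inputs, starting from $\beta_0$, and put $\bar z_t=(z_t,\beta_t)$. Stability of $A$ gives $\|x_t-X_t-\chi(\beta_t)\|_2\le c(\gamma\sqrt n+1)$. Estimating $CX_t$ by $h_1(z_t)-C\chi(\beta_t)$, we obtain
$$
\operatorname{mmse}(CX_t\mid\bar z_t)\le n\epsilon^2+c\gamma n+o(n). \tag{12}
$$
The domination of the law of $z_{t+1}$ gives
$$
\mathsf I(\bar z_{t+1};X_t\mid\bar z_t)\le\kappa+\log|\mathbb B|=o(n). \tag{13}
$$

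*Step 2: the next state barely improves the estimate.* For $\eta>0$ let $V_t=\sqrt\eta X_t+g_t$, with fresh standard Gaussians $g_t$. Put
$$Z_t=(\bar z_t,V_t),\qquad f_t(\eta)=\operatorname{mmse}(X_t\mid Z_t).$$
The vector $V_t$ carries at most $\frac\eta2\|X_t\|_2^2\le c\eta n$ nats about any collection of variables built without $g_t$. With (13) this gives
$$\mathsf I(Z_{t+1};X_t\mid Z_t)\le c\eta n+o(n).$$

Let $V'$ be a further independent observation of $X_t$ at signal-to-noise ratio $\eta'$. The ratios of independent Gaussian observations add. So F3 and the chain rule give
$$
\tfrac{\eta'}2f_t(\eta+\eta')\le\mathsf I(X_t;V'\mid Z_t)\le\tfrac{\eta'}2\operatorname{mmse}(X_t\mid Z_t,Z_{t+1})+c\eta n+o(n).
$$
Hence $b_t:=\mathbb E[X_t\mid Z_t,Z_{t+1}]-\mathbb E[X_t\mid Z_t]$ satisfies
$$
\|b_t\|_2^2\le f_t(\eta)-f_t(\eta+\eta')+\frac{c\eta n+o(n)}{\eta'} .
$$
Let $M=\lceil\gamma^{-2}\rceil$. The average of $f_t$ over $t=1,\dots,n$ is non-increasing in $\eta$ and lies in $[0,cn]$. So for some $j\in\{1,\dots,M\}$ it drops by at most $cn/M$ between $M^{-j-1}$ and $M^{-j}$. Choose $\eta=M^{-j-1}$ and $\eta'=(M-1)\eta$. Then
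$$
\frac1n\sum_{t=1}^n\|b_t\|_2^2\le c\gamma^2n+o(n). \tag{14}
$$

*Step 3: stationarity.* Put $\hat x_t=\mathbb E[X_t\mid Z_t]$ for $0<t<n$, and $\hat x_0=\hat x_n=0$. Define
$$
Y_t=A\hat x_{t-1}+w_t^\circ,\qquad q_t=Y_t-\hat x_t,\qquad e_t=X_t-\hat x_t .
$$
Then $e_t=Ae_{t-1}+q_t$, and all these vectors have second moment at most $cn$.

Let $\tau$ be independent and uniform on $\{1,\dots,n\}$. Set $Z=(\tau,Z_\tau)$, $Y=Y_\tau$ and $\hat x=\hat x_\tau$. The vectors $\hat x_{\tau-1}$ and $\hat x_\tau$ have the same law, and $w_t^\circ$ is independent of $\hat x_{t-1}$. So the hypothesis of Lemma 2 holds. Moreover,
$$
\mathsf I(Z;Y)\le\log n+\log N+\log|\mathbb B|+c\eta n\le\log N+c\gamma n+o(n). \tag{15}
$$

*Step 4: bias and distortion.* For $1<t<n$ we have $\mathbb E[e_t\mid Z_t]=0$, $\mathbb E[e_{t-1}\mid Z_{t-1}]=0$ and $\mathbb E[e_{t-1}\mid Z_{t-1},Z_t]=b_{t-1}$. Also $w^\circ_t$ is independent of $e_{t-1}$. Therefore
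$$
\mathbb E[q_t\mid Z_t]=-A\,\mathbb E[b_{t-1}\mid Z_t],\qquad\mathbb E[e_{t-1}q_t^T]=-\mathbb E[b_{t-1}\hat x_t^T]. \tag{16}
$$
The boundary times contribute $O(1)$ to time averages of second moments. So (14) and (16) give $\|\bar q\|_2\le c\gamma\sqrt n+o(\sqrt n)$.

Since $W_o=A^TW_oA+C^TC$,
$$
q_t^TW_oq_t=|Ce_{t-1}|^2+e_t^TW_oe_t-e_{t-1}^TW_oe_{t-1}-2q_t^TW_oAe_{t-1}.
$$
Take expectations and average over $t$. The first term is bounded by (12), the next two telescope, and the last is bounded by (14) and (16). Thus
$$\operatorname{tr}(W_o\bar D)\le n\epsilon^2+c\gamma n+o(n).$$
Lemma 2, (15) and $\Lambda(D)=\lambda W_o$ now give
$$
\log N\ge F(D)-\tfrac\lambda2\big(n\epsilon^2-\operatorname{tr}(W_oD)\big)-c(1+\lambda)\gamma n-o(n).
$$
All error terms are uniform over abstractions. Let $\gamma\to0$. ∎

### Proof of Theorem 3

In this proof constants depend only on $K$ and $\rho$. On the set $\{0\le D\le I\}$, the map
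$$H(D)=\sum_{k\ge1}(A^k)^TS(D)^{-1}A^k$$
satisfies $0\le H\le cI$ and is $c$-Lipschitz in operator norm.

For $\lambda\ge\lambda_0$ with $\lambda_0$ large, the map $D\mapsto(\lambda W_o-H(D))^{-1}$ sends this set into its subset $\{I/(c\lambda)\le D\le2KI/\lambda\}$. Its Lipschitz constant is at most $c/\lambda^2\le1/2$. So it has a fixed point $D_\lambda$, which is continuous in $\lambda$ and satisfies $\Lambda(D_\lambda)=\lambda W_o$.

For $\lambda_0$ large we also have $\Sigma\ge I/2$ and $p_k,r_k^2,s_k^2\le c\rho^{2k}/\lambda$. Hence $\theta(D_\lambda)\le c/\lambda\le1$, and $D_\lambda$ is certified.

The quantity $\operatorname{tr}(W_oD_\lambda)/n$ lies between $1/(c\lambda)$ and $c/\lambda$. By continuity, for every $\epsilon$ below a constant $\epsilon_0$ there is $\lambda\in[\lambda_0,c/\epsilon^2]$ with $\operatorname{tr}(W_oD_\lambda)=n\epsilon^2$. Theorem 2 gives
$$\log N\ge F(D_\lambda)-o(n)\ge\Phi(\epsilon)-o(n),$$
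and Theorem 1 gives the reverse inequality.

For the upper estimate on $\Phi$, take $D=\epsilon^2W_o^{-1}$, which is feasible when $\epsilon^2\le1/K$. Since $S\le W_c$,
$$F(D)\le\tfrac12\log\det(W_cW_o)-n\log\epsilon=\sum_i\log(\sigma_i/\epsilon).$$
For the lower estimate, let $D$ be any feasible matrix. The arithmetic–geometric mean inequality gives $\det(W_oD)\le\epsilon^{2n}$. Since $S\ge I$,
$$\log\det W_c-\log\det S\le\operatorname{tr}(W_c-S)\le c\operatorname{tr}D\le cKn\epsilon^2 .$$
Together these give $F(D)\ge\sum_i\log(\sigma_i/\epsilon)-c_0n\epsilon^2$. ∎

### Proof of Theorem 4

Here $W_o=\sigma^2I$. For $D=d'I$ with $0<d'\le1$,
$$
S=\sigma^2(1-a^2d')I,\qquad F(D)=nR_a(d'),\qquad\Lambda(D)=\frac{I}{d'(1-a^2d')} .
$$
Theorem 2 therefore gives
$$
\underline R\ge R_a(d')-\frac{d-d'}{2d'(1-a^2d')}\qquad\text{whenever }\theta(d'I)\le1. \tag{17}
$$
Theorem 1 gives $\overline R\le R_a(d)$. For $d'<d$, we may also take $D$ diagonal with $\lceil n(1-d)/(1-d')\rceil$ entries equal to $d'$ and the rest equal to $1$. As $R_a(1)=0$, this gives
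$$
\overline R\le\frac{1-d}{1-d'}\,R_a(d'). \tag{18}
$$

*Part 1.* By (17) it suffices to show that $\theta(dI)\le1$. If $|a|\le1/2$, then $r_k\le2^{-k}$, $s_k^2\le\frac43\,4^{-k}$ and $p_k\le a^{2k}\|S-S_k\|\le\frac43\,16^{-k}$. Hence
$$\theta\le\tfrac4{45}+\tfrac23+\tfrac2{\sqrt{180}}<1 .$$
Now let $|a|>1/2$ and $d\le d_a$, and put $\omega=d/(1-d)$. Then $\omega\le(2+\sqrt\ell)^{-2}\le1/4$. By the arithmetic–geometric mean inequality,
$$S_k\ge(1-d)\sum_{j<k}a^{2j}\,I\ge(1-d)\,k|a|^{k-1}I .$$
So $r_k^2\le\omega|a|^k/k$, and $\sum_kp_k\le\sum_kr_k^2\le\omega\ell$. Also $s_k^2\le\omega$. Therefore
$$\theta\le\omega\ell+4\omega^{3/2}+2\omega\sqrt\ell\le\omega(\ell+2+2\sqrt\ell)\le1 .$$

*Part 2.* The derivative of $R_a(d')/(1-d')$ at $d'=d$ has the sign of
$$R_a(d)-\frac{1-d}{2d(1-a^2d)}\ \ge\ R_a(d)-\frac1{2d}.$$
For $d=(1+\eta)/\ell$ and $\ell$ large, $2R_a(d)\ge\log\sigma^2\ge\ell-\log2>1/d$. The derivative is then positive, and (18) with $d'$ slightly below $d$ gives $\overline R<R_a(d)$.

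*Part 3.* As $|a|\to1$, we have $d_a\to0$, $1/d_a=(1+o(1))\ell$ and $R_a(d_a)=(1+o(1))\ell/2$. Take $d'=d_a$ in (17) and (18). ∎
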